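# Nearly optimal Euler decompositions with few factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An element of a Lie group can be written in many ways as a product of exponentials of given generators. The least total time is in general approached only as the number of factors grows. We determine how many factors are needed to come within $\varepsilon$ of it. If brackets of length at most $s$ span the Lie algebra, then in the worst case this number is $\varepsilon^{-\theta}$ with $\theta=0.3733\ldots\cdot\ln s+O(1)$. The exponent known before was $s/2$. For the element $\exp(X+Y)$ of a free nilpotent group we find the exact exponent for every $s$. This gives a sharp quantitative form of the Sheng–Suzuki theorem on negative steps in splitting methods. We also show that for two rotation generators in $\mathbb R^n$ the worst exponent tends to infinity with $n$.

## 1. Introduction

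Euler's angles express a rotation of a rigid body as a product of three rotations around two axes $X$ and $Y$. Billig [B2] admitted products of any length and found the least total angle. He observed that this value need not be attained. It may be approached only by longer and longer products, which imitate a simultaneous rotation around both axes through the Trotter formula.

His solution shows how long these products have to be. Each of his optimal patterns has at most five factors, and at most one of them, $R(tW)$, is a simultaneous rotation. A small symmetric product $R(aX)R(bY)R(aX)$ has its axis in the plane of $X$ and $Y$, so $R(tW/n)$ is such a product, with excess angle $O(n^{-3})$. Hence $O(\varepsilon^{-1/2})$ factors give any rotation exactly, with total angle within $\varepsilon$ of the infimum.

The optimization problem makes sense in every Lie group [B1], but in higher dimensions no list of optimal patterns is available. In this paper we find the number of factors without knowing the optimal controls. The answer depends on the *step* of the generators, which is the least $s$ such that their brackets of length at most $s$ span the Lie algebra. Set
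$$\gamma=\max_{u>1}\frac{1-2/u}{\ln u}=0.3733\ldots$$

**Theorem 1.1.** *Let a connected Lie group be given with generators of step $s\ge3$. Every element has a decomposition with $O(\varepsilon^{-\gamma\ln s-3/2})$ factors whose total time is within $\varepsilon$ of the infimum. For every $s\geq3$ there are a group with two generators of step $s$ and an element for which more than $\varepsilon^{-\gamma\ln s}$ factors are necessary when $\varepsilon$ is small.*

**Example 1.2.** A splitting method of order $s$ is an identity of formal series with real coefficients,
$$e^{a_1hX}e^{b_1hY}\cdots e^{a_NhX}e^{b_NhY}=e^{h(X+Y)}+O(h^{s+1}).$$
Sheng [Sh] and Suzuki [Suz] proved that for $s\ge3$ some coefficient is negative; see also [Ch]. Let $\nu_s(N)$ be the least possible sum of the absolute values of the negative coefficients. We show that $\nu_s(N)\asymp N^{-1/\theta_s}$ as $N\to\infty$, with an explicit rational number $\theta_s$. The first cases are:

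| order $s$ | 3, 4, 5, 6 | 7, 8 | 9, 10 | 11, 12 |
|---|---|---|---|---|
| $\nu_s(N)\asymp$ | $N^{-2/3}$ | $N^{-3/5}$ | $N^{-8/15}$ | $N^{-1/2}$ |

The closest earlier work concerns nilpotent groups. Stoll [St] proved that in nilpotent groups of step 2 a bounded number of factors attains the infimum. Bodart [Bo, Lemma 2.4] represents an element of length $n$ by a word with $O(n^a)$ factors and length $n+O(n^a)$. For real times this is a rescaled form of our problem, with $a=\theta/(1+\theta)$. According to [Bo, Remark 2.5], Gianella [Gi] obtained $a=s/(s+2)$, that is, $\theta=s/2$. Bodart shows that $a=3/5$ is optimal for lattices of step 3 and suggests that his later exponents can be improved. For general control systems, rates of approximation by controls of bounded variation are obtained in [CGPT] under assumptions on the switching times of the optimal control. The length of product formulas as a function of accuracy, with no restriction on negative steps, is a different question; see [MDK].

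The exponent $s/2$ arises when a second order approximation, with error $N^{-2}$, is corrected by commutators at cost $N^{-2/s}$. We correct the errors of each bracket length on a separate time scale. We place the corrections so that their effects on longer brackets cancel to first order. An error of length $w$ is then harmless up to length $2w$, and this doubling produces the logarithm.

Correcting one bracket length at a time is a standard device [LS], [Bo]. We use Carathéodory's theorem as in the recombination method of [LL]. Our lower bound iterates the positivity of $\int y^2dx$, which is a classical obstruction to local controllability [Sus] and also underlies the Sheng–Suzuki theorem [BLM].

The main results are Theorems 2.3–2.6 at the end of the next section. Section 3 proves the upper bounds, Section 4 the lower bounds, and Section 5 treats rotations.

## 2. Decomposition problem

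Let $G$ be a connected Lie group whose Lie algebra $\mathfrak g$ is generated by $X_1,\dots,X_m$. A *decomposition* of $g\in G$ is an equality
$$g=\exp(t_1X_{j_1})\cdots\exp(t_NX_{j_N}),\qquad t_i\in\mathbb R .$$
It has $N$ *factors* and *cost* $|t_1|+\dots+|t_N|$. Unequal positive costs of the generators are accounted for by rescaling them. Let $d(g)$ be the infimum of the cost, and let $N(g,\varepsilon)$ be the least number of factors in a decomposition of cost at most $d(g)+\varepsilon$.

**Problem.** Find the order of growth of $N(g,\varepsilon)$ as $\varepsilon\to0$.

We use the Ball–Box theorem in the form given by its proof through commutators of flows [M, Chapter 2].

**Theorem 2.1.** *Let $f_1,\dots,f_m$ be smooth vector fields on a Riemannian manifold, and let their brackets of length at most $s$ span each tangent space. For each compact set there is a constant $C$ with the following property. For small $\delta$, two points of this set at distance at most $\delta^s$ are joined by at most $C$ integral arcs of the fields $\pm f_j$, of total duration at most $C\delta$.*

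In particular, the elements of a compact subset of $G$ have decompositions with bounded cost and a bounded number of factors.

Fix $s\ge3$. A *chain* is a sequence of integers $3\le w_1<\dots<w_r\le s$, $r\ge1$, with $w_{j+1}>2w_j$. Its *value* is $\alpha_1+\dots+\alpha_{r-1}$, where
$$\alpha_j=\frac{w_{j+1}-2w_j}{w_{j+1}-1}=1-\frac{2w_j-1}{w_{j+1}-1}.$$
Define
$$\bar\theta_s=\tfrac32+\text{the largest value of a chain with }w_1=3,$$
$$\theta_s=\tfrac32+\text{the largest value of a chain of odd numbers with }w_1=3 .$$

**Lemma 2.2.** (a) $\gamma\ln s<\theta_s\le\bar\theta_s<\gamma\ln s+\frac32$.

(b) $\bar\theta_s-\theta_s<\frac27$.

(c) *We have $\bar\theta_s=\frac32$ for $s\le6$, and $\bar\theta_s=\frac52-\frac5{s-1}$ for $6\le s\le32$. Thus $\bar\theta_s=\theta_s$ for $s\le7$ and for all odd $s\le31$.*

*Proof.* In any chain $w_{j+1}\ge2^{j+2}-1$. Note that $\sum_{j\ge1}(2^{j+2}-1)^{-1}<2/7$.

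(a) We have
$$\alpha_j\le1-\frac{2w_j}{w_{j+1}}+\frac1{w_{j+1}}\le\gamma\ln\frac{w_{j+1}}{w_j}+\frac1{w_{j+1}}.$$
Summation gives the upper bound, since $\gamma\ln3>2/7$.

For the lower bound let $u=5.356\ldots$ be the maximizer in the definition of $\gamma$. Start with $w_1=3$, and let $w_{j+1}$ be the least odd number with $w_{j+1}-1\ge u(w_j-\frac12)$. Then $\alpha_j\ge\gamma\ln u$. Also $w_{j+1}+1\le u(w_j+1)$, so $w_j\le u^j$. If $w_r\le s<w_{r+1}$, then
$$\theta_s\ge\tfrac32+(r-1)\gamma\ln u\ge\gamma\ln s+\tfrac32-2\gamma\ln u>\gamma\ln s .$$

(b) Decrease every even term of a chain by one. The result is a chain. The number $\alpha_j$ can drop only if $w_{j+1}$ was even, and then it drops by at most $1/(w_{j+1}-1)\le(2^{j+2}-1)^{-1}$.

(c) Replacing an initial segment $3,w,k$ by $3,k$ changes the value by $\frac{2w-6}{k-1}-\frac{w-6}{w-1}$. This is positive for $k\le32$, because
$$\frac{(2w-6)(w-1)}{w-6}=2(w-6)+16+\frac{30}{w-6}>31.$$
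So for $s\le 32$ an optimal chain has at most two terms. ∎

We now state the main results.

**Theorem 2.3.** *Let the generators have step at most $s$, where $s\ge3$. For each $R$ there is $C$ such that*
$$N(g,\varepsilon)\le C\varepsilon^{-\bar\theta_s}\qquad\text{whenever } d(g)\le R,\ 0<\varepsilon\le1 .$$

**Theorem 2.4.** *Let $G$ be the free nilpotent Lie group of step $s\ge3$ with generators $X,Y$. Then $d(\exp(X+Y))=2$, and there are $c,C>0$ such that*
$$c\,\varepsilon^{-\theta_s}\le N(\exp(X+Y),\varepsilon)\le C\varepsilon^{-\theta_s},\qquad0<\varepsilon\le1 .$$

These two theorems and Lemma 2.2 imply Theorem 1.1. They also show that the exponent in Theorem 2.3 is the best possible for $s\le7$ and for odd $s\le31$. For every $s$ it is within $2/7$ of the best possible; we do not close this gap.

A decomposition of $\exp(X+Y)$ in Theorem 2.4 is the same thing as a splitting method of order $s$. Its cost is $2+2\nu$, where $\nu$ is its total negative time. This gives Example 1.2.

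**Theorem 2.5.** *For $n\ge3$ let $\vartheta(n)$ be the infimum of the numbers $\theta$ such that $N(g,\varepsilon)=O(\varepsilon^{-\theta})$ for every pair $X,Y\in so(n)$ and every $g$ in the connected subgroup which they generate. Then*
$$\gamma\ln\ln n-O(1)\le\vartheta(n)\le2\gamma\ln n+\tfrac32 .$$

The upper bound of Theorem 2.3 extends to arbitrary driftless systems, with an arbitrarily small loss in the exponent.

**Theorem 2.6.** *Let $f_1,\dots,f_m$ be smooth vector fields on a compact connected manifold, whose brackets of length at most $s$ span each tangent space, where $s\ge3$. Let $\theta>\bar\theta_s$. Then any two points are joined by $O(\varepsilon^{-\theta})$ integral arcs of the fields $\pm f_j$, with total duration within $\varepsilon$ of the infimum over all such concatenations.*

Below $\varepsilon$ is assumed small. Implied constants may depend on the group, the generators, $s$, $R$ and earlier implied constants. They never depend on $\varepsilon$, on a time scale, or on the number of terms in a product.

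## 3. Recombination of errors

Fix $s\ge3$. For now the step of the generators may exceed $s$. For $k<s$ let $V_k$ be the span of their brackets of length at most $k$, and put $V_s=\mathfrak g$. Choose normed subspaces $U_k$ with $V_k=U_1\oplus\dots\oplus U_k$. For $\xi=\sum\xi_k$ with $\xi_k\in U_k$, and for $0<\ell\le1$, set
$$\|\xi\|_\ell=\sum_k\ell^{-k}|\xi_k|,\qquad|\xi|=\|\xi\|_1 .$$
Then $\|\zeta\|_\ell\le\ell^{-k}|\zeta|$ for $\zeta\in V_k$. Since $[V_j,V_k]\subset V_{\min(j+k,s)}$, we have $\|[\xi,\eta]\|_\ell\le C\|\xi\|_\ell\|\eta\|_\ell$ with $C$ independent of $\ell$.

The Campbell–Hausdorff formula therefore gives, for any elements $\xi_1,\dots,\xi_p\in\mathfrak g$ with small $\sigma=\sum\|\xi_i\|_\ell$,
$$\exp\xi_1\cdots\exp\xi_p=\exp(\xi_1+\dots+\xi_p+\eta),\qquad\|\eta\|_\ell=O(\sigma^2).\tag{3.1}$$
Conversely, if $\|\eta\|_\ell$ is small, then
$$\exp\eta=\exp\eta'_1\cdots\exp\eta'_s,\qquad\eta'_k\in U_k,\quad|\eta'_k|\le2\ell^k\|\eta\|_\ell .\tag{3.2}$$
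Indeed, write the right side as $\exp(\eta'+Q(\eta'))$, where $\eta'=\sum\eta'_k$. By (3.1), the map $\eta'\mapsto\eta-Q(\eta')$ sends the ball of radius $2\|\eta\|_\ell$ into itself, so it has a fixed point.

In a free nilpotent Lie algebra we use the same norms, with $U_k$ the homogeneous component of degree $k$. The dilation $\Delta_\tau$, which multiplies $U_k$ by $\tau^k$, is an automorphism. It reduces the following two facts about free nilpotent groups to the case $\delta=1$.

* (F1) If $\|\xi\|_\delta=O(1)$, then $\exp\xi$ has a decomposition with $O(1)$ factors and cost $O(\delta)$.
* (F2) A product of cost $O(\delta)$ equals $\exp\xi_1\exp\xi_2\cdots$ with $\xi_k\in U_k$ and $|\xi_k|=O(\delta^k)$.

Let $F$ be the free nilpotent group of step $s-1$ on $m$ generators. We identify its Lie algebra $\mathfrak f$ with the space of Lie polynomials of degree less than $s$. Evaluation at $X_1,\dots,X_m$ is a linear map $\pi:\mathfrak f\to\mathfrak g$.

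**Lemma 3.1.** *Let $\delta$ be small, and let $\xi_i\in\mathfrak f$ satisfy $\sum\|\xi_i\|_\delta=O(1)$ and $\prod\exp\xi_i=1$ in $F$. Then $\prod\exp(\pi\xi_i)=\exp\zeta$ in $G$, with $|\zeta|=O(\delta^s)$.*

*Proof.* The Campbell–Hausdorff series of $\prod\exp(\pi\Delta_\tau\xi_i)$ is a bounded holomorphic function of $\tau$ in a disk $|\tau|\le c/\delta$. Its Taylor coefficients of order less than $s$ vanish, because the product in $F$ is trivial. Apply the Schwarz lemma at $\tau=1$. ∎

**Lemma 3.2.** *Let $\delta$ be small, $k<s$, $\zeta\in V_k$ and $|\zeta|=O(\delta^k)$. Then $\exp\zeta=P\exp\zeta'$, where $P$ is a product of $O(1)$ factors of cost $O(\delta)$, and $|\zeta'|=O(\delta^s)$.*

*Proof.* Lift $\zeta$ to a Lie polynomial $\xi$ of degree at most $k$ with $|\xi|=O(\delta^k)$. Then $\|\xi\|_\delta=O(1)$. Apply (F1) and Lemma 3.1. ∎

The next lemma is due to Stoll [St]. We include a proof.

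**Lemma 3.3.** *In the free nilpotent group of step 2, every decomposition can be replaced by one with $O(1)$ factors, the same value and the same cost.*

*Proof.* Write the factors as $\exp(t_iY_i)$ with $t_i\ge0$ and $Y_i\in\{\pm X_1,\dots,\pm X_m\}$. The logarithm of the product is
$$\sum t_iY_i+\frac12\sum_{i<j}t_it_j[Y_i,Y_j].$$
Fix one of the $2m$ symbols and vary only the times attached to it. The logarithm and the cost are affine in these times. By Carathéodory's theorem for cones, we can keep both unchanged while making all but $O(1)$ of these times zero and leaving the others nonnegative. Do this for each symbol in turn. ∎

We keep the errors inside the product, at the places where they arise. A *word* is a finite sequence of letters of two kinds: factors $\exp(tX_j)$ and *errors* $\exp\zeta$. Each error has an assigned *weight* $k$, $3\le k\le s$, with $\zeta\in V_k$. The *value* of a word is the product of its letters, and equalities between words refer to their values. Let $M_1$ be the cost of the factors of a word. For $k\ge3$ let $M_k$ be the sum of $|\zeta|$ over its errors of weight $k$.

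**Lemma 3.4.** *Let $0<\ell\le1$ and $3\le w\le s$. Let $W$ be a word with $M_k=O(\ell^k)$ for all $k$ and with $M_w=O((\varepsilon\ell)^w)$. The errors $\exp\zeta_i$ of weight $w$ can be replaced by $\exp(a_i\zeta_i)$, with $a_i\geq0$ and at most $\dim G+1$ of the $a_i$ nonzero, so that the new word $W'$ has the same $M_w$ and*
$$W=W'\exp\eta,\qquad\|\eta\|_\ell=O(\varepsilon^{2w}).$$
*If $G$ is free nilpotent of step $s$ and all $\zeta_i\in U_w$, then $\eta$ has no components of degree less than $2w$.*

*Proof.* Let $W_0$ be $W$ with the errors of weight $w$ deleted. Let $h_i$ be the product of the letters of $W_0$ which follow the position of $\exp\zeta_i$. Then
$$W=W_0\prod_i\exp\xi_i,\qquad\xi_i=\operatorname{Ad}(h_i^{-1})\zeta_i .$$
The operator norm of $\operatorname{Ad}(h_i^{-1})$ with respect to $\|\cdot\|_\ell$ is at most $\exp\big(C\sum_k\ell^{-k}M_k\big)=O(1)$. Hence $\|\xi_i\|_\ell=O(\ell^{-w}|\zeta_i|)$.

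Apply Carathéodory's theorem to the vectors $(\xi_i,|\zeta_i|)\in\mathfrak g\oplus\mathbb R$. It gives $a_i\ge0$, at most $\dim G+1$ of them nonzero, with
$$\sum a_i\xi_i=\sum\xi_i,\qquad\sum a_i|\zeta_i|=\sum|\zeta_i| .$$
Now $W'=W_0\prod\exp(a_i\xi_i)$, and both $\sum\|\xi_i\|_\ell$ and $\sum\|a_i\xi_i\|_\ell$ are $O(\varepsilon^w)$. When (3.1) is applied to $W'^{-1}W$, the linear terms cancel. This proves the estimate. The last claim holds because $\eta$ is a sum of brackets of the $\xi_i$. ∎

**Proposition 3.5.** *Let $d(g)\le R$. Then $g=P\exp\zeta$, where $P$ is a product of $O(\varepsilon^{-\bar\theta_s})$ factors of cost at most $d(g)+O(\varepsilon)$, and $|\zeta|=O(\varepsilon^s)$.*

*Proof.* For $3\le w\le s$ let $\Lambda(w)$ be the largest value of a chain starting at $w$. Put
$$\ell_w=\varepsilon^{\Lambda(w)},\qquad h=\varepsilon^{3/2}\ell_3=\varepsilon^{\bar\theta_s}.$$
Lowering the first term of a chain does not decrease its value, so $\ell_3\le\dots\le\ell_s=1$. For $w<k\le s$ we have $\Lambda(w)\ge\frac{k-2w}{k-1}+\Lambda(k)$. This follows from monotonicity if $k\le2w$, and by prefixing $w$ to a chain if $k>2w$. Equivalently,
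$$\varepsilon^{2w}\ell_w^{k-1}\le\varepsilon^k\ell_k^{k-1}.\tag{3.3}$$

We construct words $W_3,\dots,W_s$ with value $g$. Each has $O(1/h)$ factors and cost at most $d(g)+O(\varepsilon)$. The word $W_w$ has no errors of weight less than $w$, and
$$M_k(W_w)=O\big(\min(\ell_w^{k-1},\ \varepsilon^k\ell_k^{k-1})\big),\qquad w\le k\le s.\tag{3.4}$$

*The word $W_3$.* Take a decomposition of $g$ of cost at most $d(g)+\varepsilon$. Cut it into $O(1/h)$ pieces of cost at most $h$. For each piece $Q$, Lemma 3.3 gives a product $Q'$ of $O(1)$ factors with the same cost. By (F2), in $F$ we have
$$Q=Q'\exp\xi_3\cdots\exp\xi_{s-1},\qquad\xi_k\text{ homogeneous of degree }k,\quad|\xi_k|=O(h^k).$$
By Lemma 3.1, the corresponding equality holds in $G$ after adding one error of weight $s$ and size $O(h^s)$. Making these replacements gives $W_3$, with $M_k=O(h^{k-1})$ for $k\ge3$. Since $h^{k-1}\le\varepsilon^k\ell_3^{k-1}$ for $k\ge3$, we have (3.4).

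*From $W_w$ to $W_{w+1}$.* Put $\ell=\ell_w$ and $\delta=\varepsilon\ell$. Any letter can be split as $\exp\zeta=\exp(a\zeta)\exp((1-a)\zeta)$ with $0\le a\le1$. So we can cut $W_w$ into $O(1/\ell)$ subwords, each containing at most the fraction $\ell$ of every $M_k$. By (3.4), Lemma 3.4 applies to each subword. Factor the resulting remainder $\exp\eta$ by (3.2), so that $|\eta'_k|=O(\varepsilon^{2w}\ell^k)$.

In each subword, the $O(1)$ surviving errors of weight $w$ have size $O(\delta^w)$. For $k\le w$ we have $|\eta'_k|=O(\delta^k)$. Replace all these letters by means of Lemma 3.2. Keep $\exp\eta'_k$ with $k>w$ as an error of weight $k$.

In total we have added $O(1/\ell)$ factors, of cost $O(\delta/\ell)=O(\varepsilon)$. For $k>w$ the sum $M_k$ has grown by $O(\varepsilon^{2w}\ell^{k-1})$. Lemma 3.2 adds a further $O(\varepsilon^s\ell^{s-1})$ to $M_s$. By (3.3) and $\ell\le\ell_{w+1}\le1$, the new word satisfies (3.4) with $w+1$ in place of $w$.

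Finally, $W_s$ has only errors of weight $s$, and $M_s=O(\varepsilon^s)$. Move them to the right end. They are conjugated by products of bounded cost, so their product is $\exp\zeta$ with $|\zeta|=O(\varepsilon^s)$. ∎

*Proof of Theorem 2.3.* By Theorem 2.1, the element $\exp\zeta$ in Proposition 3.5 is a product of $O(1)$ factors of cost $O(\varepsilon)$. It remains to rescale $\varepsilon$ by a constant. ∎

*Proof of Theorem 2.6.* Choose $S\ge s$ with $\bar\theta_s+s/S<\theta$, and put $n=\lceil\varepsilon^{-s/S}\rceil$. Take a concatenation whose duration is within $\varepsilon$ of the infimum, and cut it into $n$ pieces of equal duration.

Multiply the times in a piece by $n$, and read it as a product in the free nilpotent group of step $S$. Apply Proposition 3.5 in this group, with the parameter $s$. Then divide the times in $P$ by $n$. This gives a new piece, whose duration exceeds that of the old one by at most $O(\varepsilon/n)$.

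The iterated integrals of order at most $S$ of the old and new controls differ by $O(\varepsilon^s/n)$. By Taylor's formula, the diffeomorphisms defined by the two pieces differ uniformly by $O(\varepsilon^s/n+n^{-S-1})=O(\varepsilon^s/n)$. Their Lipschitz constants are $1+O(1/n)$. So replacing all the pieces moves the endpoint by $O(\varepsilon^s)$, and Theorem 2.1 restores it. The result has $O(n\varepsilon^{-\bar\theta_s})$ arcs and excess duration $O(\varepsilon)$. ∎

For the Trotter problem, a symmetry removes all errors of even weight.

*Proof of the upper bound in Theorem 2.4.* Put $g^*=\Delta_{-1}(g)^{-1}$. This is an involutive anti-automorphism of $G$, and $(\exp\zeta)^*=\exp((-1)^{k+1}\zeta)$ for $\zeta\in U_k$. Call a word *odd* if each of its errors has an odd weight $k$ and lies in $\exp U_k$. An odd word $W$, read backwards, has the value $W^*$.

Suppose that $\|\eta\|_\ell=O(1)$ and that $\eta$ has no components of degree less than $2w$. The element $v=\exp\eta\,(\exp\eta)^*$ is fixed by $*$, so $\log v$ has only odd components. If $\zeta$ is the lowest one, then $v=\exp(\zeta/2)\,v'\exp(\zeta/2)$, where $v'$ is fixed by $*$ and $\log v'$ starts in a higher degree. Continuing, we write $v$ as an odd word $E(\eta)$, consisting of errors of weights greater than $2w$. The group law is polynomial and commutes with dilations, so
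$$M_k(E(\eta))=O(\ell^k\|\eta\|_\ell).\tag{3.5}$$

For odd $w\ge3$ define $\ell_w$ as before, but using odd chains only. Then (3.3) holds for odd $w<k$. Put $\ell_1=h=\varepsilon^{3/2}\ell_3=\varepsilon^{\theta_s}$. For odd $w$, $1\le w\le s$, let
$$n_w=2^{\,s-w+\lceil\log_2(1/\ell_w)\rceil}.$$
Thus $n_w\asymp1/\ell_w$, and $2n_w$ divides $n_{w-2}$.

We construct odd words $P_w$ with value $\exp((X+Y)/n_w)$. The word $P_w^{n_w}$ will have $O(1/h)$ factors and cost $2+O(\varepsilon)$. Its errors will have weights at least $w+2$ and will satisfy (3.4) with $w+2$ in place of $w$. In each case we first write
$$\exp\big((X+Y)/2n_w\big)=Q\exp\eta$$
with an odd word $Q$. The left side is fixed by $*$, so $P_w=Q\,E(\eta)\,Q^*$ has the required value.

For $w=1$ take $Q=\exp(X/2n_1)\exp(Y/2n_1)$. Then $\|\eta\|_h=O(1)$, and by (3.5) the word $P_1^{n_1}$ has $M_k=O(h^{k-1})$ for $k\ge3$, as required.

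For $w\ge3$ apply Lemma 3.4, with $\ell=\ell_w$, to the word $P_{w-2}^{\,n_{w-2}/2n_w}$. By (F1), replace the surviving errors of weight $w$ by $O(1)$ factors of cost $O(\varepsilon\ell_w)$. This gives $Q$, with $\|\eta\|_{\ell_w}=O(\varepsilon^{2w})$. In $P_w^{n_w}$ the new factors number $O(1/\ell_w)$ and cost $O(\varepsilon)$. By (3.5), the new errors contribute $O(\varepsilon^{2w}\ell_w^{k-1})$ to $M_k$, which is allowed by (3.3).

For the largest odd $w\le s$, the word $P_w^{n_w}$ has no errors. It is a decomposition of $\exp(X+Y)$ with $O(\varepsilon^{-\theta_s})$ factors and cost $2+O(\varepsilon)$. Projection to the abelianization shows that no decomposition has cost less than 2. ∎

## 4. Lower bounds on the number of switches

Fix an odd chain $3=w_1<\dots<w_r\le s$ with $\frac32+\alpha_1+\dots+\alpha_{r-1}=\theta_s$. Write $w_{j+1}=2(w_j+m_j)+1$ with integers $m_j\ge0$.

In this section $(x,y)$ is a Lipschitz path on $[0,L]$ starting at the origin. We assume that $\frac12\le|\dot x|\le1$ almost everywhere, and that $y$ is piecewise linear, with slopes $\pm1$ and at most $N$ pieces. For an interval $I$, let $\beta(I)$ be the measure of $\{t\in I:\dot x<0\}$. Let $\sigma(I)$ be the number of break points of $y$ in the interior of $I$.

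Put $\mathcal If(t)=\int_0^tf\,dx$, and define
$$Z_1=y,\qquad z_j=\mathcal I(Z_j^2),\qquad Z_{j+1}=\mathcal I^{m_j}z_j .$$
The function $z_j$ can decrease only when $x$ does. We give $y$ the weight 1 and $\mathcal I^iz_j$ the weight $w_j+i$. Then $Z_j$ has weight $(w_j-1)/2$. Consider the list
$$y;\quad z_1,\mathcal Iz_1,\dots,Z_2;\quad\dots;\quad z_{j-1},\mathcal Iz_{j-1},\dots,Z_j .\tag{4.1}$$
Let $\rho_j$ be the maximum of $|q|^{1/v}$ over its members $q$, where $v$ is the weight of $q$. Then
$$|y|=\rho_1\le\rho_2\le\cdots,\qquad Z_j^2\le\rho_j^{w_j-1}.$$
A member $q$ of weight $v$ satisfies $|\dot q|\le\rho_j^{v-1}$. Where $\rho_j>0$ and $q$ attains the maximum, the derivative of $|q|^{1/v}$ is therefore at most $1/v$ in absolute value. Hence $\rho_j$ is 1-Lipschitz.

It follows that $\int dt/\rho_j$ diverges at each zero of $\rho_j$. Since $\rho_j(0)=0$, every component of $\{\rho_j>0\}$ can be cut into intervals $J$ with $\int_Jdt/\rho_j=1$. In a component containing $L$ we start the cutting from $L$. We call these intervals *$j$-cells*. On a $j$-cell, $\ln\rho_j$ varies by at most 1, so
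$$|J|/e\le\rho_j\le e|J|.\tag{4.2}$$

**Lemma 4.1.** *There is $\kappa>0$, depending only on the chain, with the following property. Let $J$ be a $j$-cell with $\beta(J)\le\kappa|J|$. Let $\phi\ge0$ be continuous, with $\max_J\phi\le2\min_J\phi$. Then*
$$\int_J\phi Z_j^2\,dx\ge\kappa\int_J\phi\,\rho_j^{w_j-1}dt .$$

*Proof.* Divide $t$ and $x$ by $|J|$, and each function of weight $v$ by $|J|^v$. This preserves the differential relations between the members of (4.1), so we may take $J=[0,1]$.

We claim that for some $c>0$, the inequality $\beta(J)\le c$ implies $\int_JZ_j^2dt\ge c$. Otherwise there is a sequence of such cells for which both quantities tend to zero. By (4.2), the functions (4.1) are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and $\dot x$ converges weakly to a function $u\ge\frac12$.

In the limit $Z_j=0$. The derivative of each member of (4.1) after the first is $uq$ or $uq^2$, where $q$ is the preceding member. Going backwards through the list, we find that all members vanish. This contradicts $\rho_j\ge1/e$ and proves the claim.

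Put $w=w_j$, and let $\kappa\le c$. Then
$$\int_J\phi Z_j^2dx\ge\frac12\int_J\phi Z_j^2dt-\frac32\int_{J\cap\{\dot x<0\}}\phi Z_j^2dt\ge\Big(\frac c2-3\kappa e^{w-1}\Big)\min_J\phi .$$
Since $\int_J\phi\rho_j^{w-1}dt\le2e^{w-1}\min_J\phi$, a small $\kappa$ works. ∎

Call a cell *bad* if $\beta(J)>\kappa|J|$. The bad $j$-cells contained in an interval $I$ have total length at most $\beta(I)/\kappa$. By (4.2),
$$\sum_{J\subset I\text{ bad}}\int_J\rho_j^{w_j-1}dt\le e^{w_j-1}\sum_{J\subset I\text{ bad}}|J|^{w_j}=O\big(\beta(I)^{w_j}\big).\tag{4.3}$$
The same bound holds for the integral of $Z_j^2\,|dx|$ over these cells. Applying Lemma 4.1 with $\phi=1$ to the remaining $r$-cells, we get
$$\kappa\int_0^L\rho_r^{w_r-1}dt\le z_r(L)+O\big(\beta([0,L])^{w_r}\big).\tag{4.4}$$
The constants here do not depend on $L$.

**Proposition 4.2.** *Fix $T>0$. Suppose that*
$$T\le L\le2T,\qquad\beta([0,L])\le\varepsilon,\qquad\int_0^L\rho_r^{w_r-1}dt=O(\varepsilon^{w_r}).$$
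*Then $N\ge c\,\varepsilon^{-\theta_s}$, where $c>0$ depends only on $T$, the chain and the implied constant.*

*Proof.* By descending induction on $j$ we find intervals $I_j$ of length $\lambda_j\asymp\varepsilon^{\alpha_j+\dots+\alpha_{r-1}}$ such that
$$\beta(I_j)=O(\varepsilon\lambda_j),\qquad\sigma(I_j)=O(N\lambda_j),\qquad\int_{I_j}\rho_j^{w_j-1}dt=O\big((\varepsilon\lambda_j)^{w_j}\big).\tag{4.5}$$
Take $I_r=[0,L]$. Suppose that $I_{j+1}$ has been found. Write $w=w_j$, $w'=w_{j+1}$, $m=m_j$, $\alpha=\alpha_j$ and $\lambda=\lambda_{j+1}$. Note that $0<\alpha<1$.

*Choice of a subinterval.* Let $H$ be the maximum of $\rho_{j+1}$ on $I_{j+1}$. This function is at least $H/2$ on a subinterval of length $\min(H,\lambda)/2$. So (4.5) gives $H=O(\varepsilon\lambda)$.

Divide $I_{j+1}$ into $\lceil\varepsilon^{-\alpha}\rceil$ equal parts, of length $\mu\asymp\varepsilon^\alpha\lambda$. On one part $I$, each of the three quantities in (4.5) is at most four times its average over the parts. Since $\alpha(w'-1)=w'-2w$, we obtain
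$$\beta(I)=O(\varepsilon\mu),\qquad\sigma(I)=O(N\mu),\qquad\int_IZ_{j+1}^2dt=O(\varepsilon^{w'}\lambda^{w'-1}\mu)=O(\varepsilon^{2w}\mu^{w'}).\tag{4.6}$$
Put $\nu=\varepsilon^{(1-\alpha)/2}$. Then $\rho_j\le H=O(\nu^2\mu)$ on $I$.

*Integration by parts.* Let $I=[a,a+\mu]$ and $x_0(t)=x(a)+\int_a^t|\dot x|\,dt$. The function $x_0$ increases with slope between $\frac12$ and 1, and $x-x_0=O(\varepsilon\mu)$ on $I$. Choose a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi^{(i)}=O(\mu^{-i})$ for $i\le m+1$, such that
$$\psi=1\ \text{ on }x_0\big([a+\tfrac\mu4,a+\tfrac{3\mu}4]\big),\qquad\psi=0\ \text{ outside }x_0\big([a+\tfrac\mu5,a+\tfrac{4\mu}5]\big).$$
Put $\chi(t)=\psi(x(t))$ on $I$, and $\chi=0$ elsewhere. Then $\chi=1$ on the middle third of $I$, and $\chi=0$ within $\mu/6$ of the ends of $I$.

Fix an integer $p\ge2w/(1-\alpha)$, and let $\phi=\chi^p$. Integrating by parts $m+1$ times gives
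$$\int_I\phi Z_j^2dx=\int_I\psi^p(x)\,dz_j=(-1)^{m+1}\int_I(\psi^p)^{(m+1)}(x)\,Z_{j+1}\,dx .$$
By the Cauchy–Schwarz inequality and (4.6),
$$\int_I\phi Z_j^2dx=O\big(\mu^{-m-1}\cdot\mu^{1/2}\cdot\varepsilon^w\mu^{w'/2}\big)=O\big((\varepsilon\mu)^w\big).\tag{4.7}$$

*Summation over cells.* Consider the $j$-cells on which $\chi$ is not identically zero. By (4.2) they have length $O(\nu^2\mu)$. So they lie in $I$, and $\chi$ varies by $O(\nu^2)$ on each of them. There are three kinds.

1. The bad cells contribute $O((\varepsilon\mu)^w)$ to $\int\phi\rho_j^{w-1}dt$, by (4.3).
2. On cells with $\min_J\chi<\nu$ we have $\phi=O(\nu^p)=O(\varepsilon^w)$. They also contribute $O((\varepsilon\mu)^w)$.
3. On each remaining cell, $\max_J\phi\le(1+O(\nu))^p\min_J\phi\le2\min_J\phi$. So Lemma 4.1 applies.

The cells of the first two kinds contribute $O((\varepsilon\mu)^w)$ to $\int\phi Z_j^2|dx|$ as well. Therefore
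$$\kappa\int_I\phi\,\rho_j^{w-1}dt\le\int_I\phi Z_j^2dx+O\big((\varepsilon\mu)^w\big).$$
By (4.6) and (4.7), the middle third of $I$ satisfies (4.5). We take it as $I_j$.

*Counting switches.* On $I_1$ the function $y$ has $\sigma(I_1)+1$ linear pieces. A piece of length $l$ contributes at least $l^3/12$ to $\int y^2dt$. By convexity and (4.5),
$$\frac{\lambda_1^3}{12(\sigma(I_1)+1)^2}\le\int_{I_1}y^2dt=O\big((\varepsilon\lambda_1)^3\big).$$
Hence $\sigma(I_1)\ge c'\varepsilon^{-3/2}$. Since $\sigma(I_1)=O(N\lambda_1)$ and $\lambda_1\asymp\varepsilon^{\theta_s-3/2}$, the proposition follows. ∎

*Proof of the lower bound in Theorem 2.4.* Write $X=A+B$ and $Y=A-B$. A decomposition with $N$ factors and cost $L$, traversed at unit speed, is a curve $U(t)$ with
$$dU=U(A\,dx+B\,dy),\qquad U(0)=1,\qquad|\dot x|=|\dot y|=1 .\tag{4.8}$$
Suppose that $U(L)=\exp(2A)$ and $L\le2+\varepsilon$. Then $x(L)=2$, so $L=2+2\beta([0,L])$ and $\beta([0,L])\le\varepsilon$.

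Embed $G$ in the tensor algebra on $A,B$, truncated above degree $s$. The coefficients of $U(L)$ are the iterated integrals of $(x,y)$ of order at most $s$. They coincide with those of the segment $0\le x\le2$, $y=0$. By the shuffle product formula, $z_r(L)$ is a fixed linear combination of iterated integrals of order $w_r\le s$. It vanishes for the segment, so $z_r(L)=0$. Now (4.4) and Proposition 4.2 give $N\ge c\,\varepsilon^{-\theta_s}$. ∎

## 5. Two rotation generators in higher dimensions

Two elements of $so(n)$ have step less than $n^2$ in the subalgebra which they generate. So the upper bound in Theorem 2.5 follows from Theorem 2.3 and Lemma 2.2(a). The lower bound follows from Lemma 2.2(a) and the next proposition, since $\vartheta(n)$ is nondecreasing.

**Proposition 5.1.** *For each $s\ge3$ there are $n=O(s^22^s)$, matrices $X,Y\in so(n)$, and an element $g$ of the connected subgroup which they generate, such that $N(g,\varepsilon)\ge c\,\varepsilon^{-\theta_s}$ for some $c>0$.*

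*Proof.* Keep the chain of Section 4 and put $w=w_r$. Let $(x,y)$ be a path as in (4.8), with $L\le1/(2w)$. We apply Section 4 to the path $(\sin x,y)$. It satisfies the assumptions made there and has the same $\beta$. We shall recover its functional $z_r(L)$, up to a small error, from orthogonal matrices.

*A periodic generator.* For a string $\omega$ in two symbols $\mathsf a,\mathsf b$, let $S_\omega(t)$ be the corresponding iterated integral of $(\sin x,y)$:
$$S_\emptyset=1,\qquad S_{\omega\mathsf a}=\int_0^t S_\omega\cos x\,dx,\qquad S_{\omega\mathsf b}=\int_0^t S_\omega\,dy .$$
Let $E$ be spanned by the tensors $p\otimes\omega$, where $p$ is a real trigonometric polynomial in $x$ and $\deg p+|\omega|\le w$. Then $\dim E\le(2w+1)2^{w+1}$. Grade $E$ by the number of symbols $\mathsf b$.

Let $R_{\mathsf a}$ delete the last symbol of a string if it is $\mathsf a$, and send other strings to zero. Define $R_{\mathsf b}$ in the same way. Put
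$$A_0=\partial_x+\cos x\,R_{\mathsf a}=e^{-\sin x\,R_{\mathsf a}}\,\partial_x\,e^{\sin x\,R_{\mathsf a}}.$$
All these operators preserve $E$. The operator $A_0$ preserves the grading, and $R_{\mathsf b}$ lowers it by one. The functionals $\mathrm{ev}_t(p\otimes\omega)=p(x(t))S_\omega(t)$ satisfy
$$d\,\mathrm{ev}_t=\mathrm{ev}_t\circ(A_0\,dx+R_{\mathsf b}\,dy),\tag{5.1}$$
and $\mathrm{ev}_0$ vanishes in positive degrees. By the shuffle product formula, $z_r(t)=\mathrm{ev}_t(f)$ for a fixed $f\in E$ of degree $k=2^r\le w$.

Since $A_0$ is conjugate to $\partial_x$, we have $\exp(2\pi A_0)=1$. By averaging, choose an inner product on $E$ for which the graded components are orthogonal and $A_0$ is skew-symmetric. Put $B_0=R_{\mathsf b}-R_{\mathsf b}^T$.

*Recovering $z_r(L)$.* For $\tau\in\mathbb C$ let
$$dU_\tau=U_\tau(A_0\,dx+\tau B_0\,dy),\qquad U_\tau(0)=1,\qquad\Phi(\tau)=\mathrm{ev}_0\big(U_\tau(L)f\big)=\sum_i\Phi_i\tau^i .$$
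The coefficient $\Phi_k$ involves $k$ occurrences of $B_0$, separated by operators that preserve the grading. To reach degree zero, each occurrence must lower the degree. So $B_0$ may be replaced there by $R_{\mathsf b}$, and (5.1) gives $\Phi_k=z_r(L)$.

Let $H=\max|y|\le L$. The matrix $V=U_\tau e^{-\tau yB_0}$ satisfies
$$dV=V\,e^{\tau yB_0}A_0e^{-\tau yB_0}\,dx .$$
Hence $\Phi(\tau)=O(1)$ for $|\tau|\le1/H$, and Cauchy's inequalities give $|\Phi_i|\le CH^i$. Suppose that $\Phi$ vanishes at $0,1,\dots,w$. Then its Taylor polynomial of degree $w$ is $O(H^{w+1})$ at these $w+1$ points. Its coefficients obey the same bound, so
$$z_r(L)=O(H^{w+1}).\tag{5.2}$$
The constant depends only on $s$ and the choices above.

*The rotations.* Let $J_0$ be the standard generator of $so(2)$. On $\mathbb R^2\oplus E^{w+1}$ define skew-symmetric operators
$$A=\operatorname{diag}(J_0,A_0,A_0,\dots,A_0),\qquad B=\operatorname{diag}(0,0,B_0,\dots,wB_0).$$
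Put $X=A+B$, $Y=A-B$ and $g=\exp(TA)$, where $0<T\le1/(4w)$ will be chosen below. The Trotter formula and Theorem 2.1, applied in the subgroup generated by $X$ and $Y$, give $d(g)\le T$.

Consider a decomposition of $g$ with $N$ factors and cost $L\le T+\varepsilon\le2T$. The first block gives $x(L)=T$. So $L\ge T$ and $\beta([0,L])\le\varepsilon$. The other blocks give $U_\tau(L)=\exp(TA_0)$ for $\tau=0,\dots,w$. This operator preserves the grading, so $\Phi$ vanishes at these points and (5.2) holds.

Since $y$ is 1-Lipschitz and $y(0)=0$,
$$\int_0^L\rho_r^{w-1}dt\ge\int_0^L|y|^{w-1}dt\ge\frac{H^w}{w}.$$
Together with $H\le2T$, (4.4) and (5.2), this gives
$$\kappa\int_0^L\rho_r^{w-1}dt\le CT\int_0^L\rho_r^{w-1}dt+O(\varepsilon^w),$$
where $C$ does not depend on $T$. Fix $T$ with $CT\le\kappa/2$. Then Proposition 4.2 applies and gives $N\ge c\,\varepsilon^{-\theta_s}$. This proves Proposition 5.1 and Theorem 2.5. ∎
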